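# When the general bulk service rule is optimal for a batch-size-dependent service queue with additive service times: $M^X/G_n^{(a,b)}/1$ and $BMAP/G_n^{(a,b)}/1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queues with batch-size-dependent service are usually analyzed under the general bulk service $(a,b)$ rule, but the classical proofs that this rule is optimal require size-independent service. This paper studies average-cost control when the service time of a batch is a random setup of mean $\tau>0$ plus independent, identically distributed processing times of mean $\alpha$. Holding costs are linear, each batch carries a fixed charge, the load is below one, and second moments are finite. For compound Poisson arrivals, we prove that an $(a,b)$ rule is optimal among all policies when time in the queue is charged. When time in the system is charged, an $(a,b)$ rule is optimal for every such input and every batch charge if and only if $\alpha(b-1)\le\tau$. A weaker condition suffices for a given input. For a batch Markovian arrival process (BMAP) with observed phase, full batches are optimal above an explicit queue length that does not depend on the input, so the problem is exactly finite. Two counterexamples mark the limits of the threshold structure. With a BMAP, even phase-dependent thresholds can be suboptimal. With Poisson arrivals and concave, non-additive service times, the optimal policy can idle on arbitrarily many separate intervals of queue lengths.

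## 1 Introduction

In production, transport, group testing and machine-learning inference, a larger batch takes longer to serve. Such systems are commonly modelled with the general bulk service $(a,b)$ rule of Neuts [1]: the server waits for $a$ customers and then takes as many as its capacity $b$ allows. Pradhan and Gupta [2] obtained the joint queue and server content distribution under this rule for a BMAP and batch-size-dependent service. Claeys et al. [3] treated a discrete-time model. Such distributions are used to choose $a$, which raises the question of whether the best $(a,b)$ rule is the best way to run the server.

For size-independent service the answer is classical. Deb and Serfozo [4] proved that the rule is optimal for Poisson arrivals. Deb [5] and Aalto [6, 7] treated compound Poisson arrivals. Weiss [8] and Zeng and Xia [9] studied the computation of the threshold, and Christou et al. [10] recently studied the value of lookahead. In all these papers an additional customer in a batch takes no additional time.

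With size-dependent service, an additional customer delays both the rest of the batch and the next batch. The server must therefore decide how many to take as well as when to start. Even without arrivals, unequal batches can be best [11]. Inoue [12] showed that a setup plus a time per job describes GPU inference well, and Takine [13] analyzed the version with random setup and processing times. Both fix the policy in advance. The closest work on control is that of Xu, Zhou and Niu [14]. They describe optimal batching with size-dependent service as unsolved and compute approximately optimal policies by truncation. Their structural result assumes size-independent service. We know of no earlier proof that the $(a,b)$ rule is optimal in the models of [12, 13] with a finite capacity.

We take the additive service law of [13], with mean $\tau+\alpha r$ for a batch of size $r$. A waiting customer costs $1$ per unit time, a customer in service costs $\eta\ge0$, and each batch costs $K\ge0$. Under the stability and moment assumptions of Section 2, the contributions are as follows.

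(i) For compound Poisson arrivals and $\eta\le1/2$, which includes the mean waiting time criterion, an $(a,b)$ rule is always optimal (Theorem 3).

(ii) For compound Poisson arrivals and $\eta>1/2$, the same holds under one explicit inequality (Theorem 3). It holds for all such inputs and all $K$ exactly when $(2\eta-1)\alpha(b-1)\le\tau$ (Corollary 1).

(iii) For any BMAP with observed phase, full batches are optimal above an explicit level independent of the input (Theorem 1). Three sufficient conditions ensure that every batch should be as large as possible (Theorem 2).

(iv) The threshold structure can fail if the arrivals are correlated (Theorem 4), or if the service time is concave rather than additive (Theorem 5).

The proofs propagate inequalities through a dynamic programming operator, a standard strategy [15]. They also use the monotone case of optimal stopping [16] and Browder's perturbation of a nonexpansive map [17]. The new ingredient is the choice of inequalities. They compare the cost of $j$ additional customers with the cost of suspending the server for $j$ processing times, and this comparison controls both the batch size and the idling decision.

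Section 2 describes the model and Section 3 gives the governing equations. Sections 4 and 5 treat the batch size and the service threshold, respectively. Section 6 contains the counterexamples. Numerical examples and the conclusion follow.

## 2 Model description and preliminaries

- **Arrival process.** Customers arrive according to an $m$-phase BMAP [18] with matrices $\mathbf D_k$, $k\ge0$. The generator $\mathbf D=\sum_k\mathbf D_k$ is irreducible with stationary vector $\overline{\boldsymbol\pi}$, and $\sum_kk^2\mathbf D_k$ is finite. Let $N(t)$ count the arrivals in $(0,t]$ and let $J(t)$ be the phase. With $\mathbf e$ the vector of ones, put
$$\lambda_i=\Big(\sum_kk\mathbf D_k\mathbf e\Big)_i,\qquad \lambda^*=\sum_i\overline\pi_i\lambda_i>0,\qquad\hat\lambda=\max_i\lambda_i .$$
The case $m=1$ is the compound Poisson process, in which $D_k$ is the rate of groups of size $k\geq1$.

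- **Service process.** A batch of size $r$ occupies the server, without interruption, for a time
$$T_r=V+B^{(r)},\qquad B^{(r)}=B_1+\dots+B_r. \tag{1}$$
The variables are independent, are drawn afresh for each batch, and are independent of the arrivals. The $B_l$ are distributed as $B$. Both $V$ and $B$ are nonnegative with finite second moments, and $\tau=EV>0$, $\alpha=EB\ge0$. Write $s_r=\tau+\alpha r$ and $A_r=N(T_r)$.

- **Traffic intensity.** The capacity $b$ is finite and $\rho=\lambda^*s_b/b<1$. In particular, $\lambda^*\alpha<1$.

- **Service discipline.** Decisions are made at time $0$, at service completions, and at BMAP transitions that find the server idle. In state $(n,i)$, with $n$ customers waiting and phase $i$, the server idles or starts a batch of size $1\le r\le n\wedge b$. A policy may randomize and may use the whole history. The *$(a,b)$ rule*, $1\le a\le b$, idles if $n<a$ and otherwise serves $n\wedge b$ customers. A *phase-dependent rule* does the same with thresholds $1\le a_i\le b$.

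- **Costs.** A waiting customer costs $1$ per unit time, a customer in service costs $\eta\ge0$ per unit time, and a batch costs $K\ge0$. A *step* runs from one decision epoch to the next. The cost of a policy is
$$\limsup_{k\to\infty}\frac{E[\text{cost of the first }k\text{ steps}]}{E[\text{duration of the first }k\text{ steps}]},$$
as in [14]. A policy is *optimal* if it minimizes this quantity from every initial state. When $K=0$, the choice $\eta=0$ gives the mean queue length $L_q$, and $\eta=1$ gives the mean system length $L$.

Put
$$c_r=K+\eta rs_r,\qquad \theta=(2\eta-1)\alpha,\qquad n_0=b\,\max\Big\{1,\Big\lceil\frac{|\theta|(b-1)}{\tau}\Big\rceil\Big\}. \tag{2}$$
Then
$$c_{r+j}-c_r=\eta js_j+(\theta+\alpha)jr. \tag{3}$$
We write $\theta^-=\max(-\theta,0)$. The letter $C$ denotes finite constants that do not depend on the state.

## 3 Governing equations of the system

Let $X(t)=(Q(t),J(t))$, with $Q(t)=n+N(t)$, be the state when nobody is served. Fix a number $g$, which will be the optimal cost. For a function $f$ of at most quadratic growth, and a square-integrable time $Z$ independent of the arrivals, define
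$$\mathcal Lf(n,i)=n-g+\sum_{k\ge0}\sum_l(\mathbf D_k)_{il}\,f(n+k,l),$$
$$U_Zf(n,i)=E_{n,i}\Big[\int_0^Z(Q(t)-g)\,dt+f(X(Z))\Big],$$
$$G_rf(n,i)=c_r+U_{T_r}f(n-r,i),\qquad 0\le r\le n .$$
Thus $U_Z$ suspends the server for a time $Z$, and $G_r$ serves a batch of size $r$. The values $r=0$ and $r>b$ are used only inside proofs.

For independent $Z,Z'$ we have $U_{Z+Z'}=U_ZU_{Z'}$. Dynkin's formula gives
$$E_x\Big[\int_0^\sigma(Q(t)-g)\,dt+f(X(\sigma))\Big]=f(x)+E_x\int_0^\sigma\mathcal Lf(X(t))\,dt. \tag{4}$$
We use it for $\sigma=Z$, and for stopping times bounded by the first time that $N(t)\ge n_0$. The generator commutes with its semigroup, so
$$\mathcal LU_Zf(x)=E_x\mathcal Lf(X(Z)). \tag{5}$$

The quantity on which the analysis rests is
$$\Delta_jf(n,i)=f(n+j,i)-U_{B^{(j)}}f(n,i)-\eta js_j,\qquad j\ge1 .$$

**Lemma 1.** *For $n\ge r$,*
$$\mathcal LG_rf(n,i)=r+E_i\,\mathcal Lf(n-r+A_r,J(T_r)), \tag{6}$$
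$$G_{r+j}f(n+j,i)-U_{B^{(j)}}G_rf(n,i)=\eta js_j+\theta jr, \tag{7}$$
$$G_rf(n+1,i)-U_BG_rf(n,i)=\eta s_1+\tau+E_i\,\Delta_1f(n-r+A_r,J(T_r)). \tag{8}$$
*For $n\ge r+j$,*
$$G_rf(n,i)-G_{r+j}f(n,i)=j(\tau-\theta r)+E_i\,\Delta_jf(n-r-j+A_r,J(T_r)). \tag{9}$$

*Proof:* Raising the queue length by $r$ adds $r$ to the running cost. With (5), this gives (6). It also gives
$$U_{B^{(j)}}G_rf(n,i)=c_r+\alpha jr+U_{T_{r+j}}f(n-r,i),$$
and (7) follows from (3).

For (9), put $k=n-r-j$. Then
$$G_rf(n,i)=c_r+js_r+U_{T_r}[f(\cdot+j,\cdot)](k,i),\qquad G_{r+j}f(n,i)=c_{r+j}+U_{T_r}U_{B^{(j)}}f(k,i).$$
Subtract and use (3). Finally, (8) is the sum of (7) at $n$ and (9) at $n+1$, both with $j=1$. ∎

The next lemma does not use (1). It holds for any service times with positive means and finite second moments.

**Lemma 2.** *Suppose that $h(n,i)\ge\delta n^2-C$ for some $\delta>0$, that*
$$|h(n',i')-h(n,i)|\le C(1+|n'-n|)(1+n+n'),$$
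*and that in every state*
$$\mathcal Lh\ge0,\qquad G_rh\ge h\quad(1\le r\le n\wedge b). \tag{10}$$
*Then every policy has cost at least $g$. A stationary policy that idles only where $\mathcal Lh=0$, and serves $r$ only where $G_rh=h$, has cost $g$.*

*Proof:* Consider one step with mean cost $c$ and mean duration $t$. Let $v$ and $v'$ be the values of $h$ before and after it. The *slack* $c-gt+E(v'-v)$ equals $t\,\mathcal Lh$ for idling and $G_rh-h$ for a batch, so it is nonnegative. If it always vanishes, then summing over steps and using the lower bound on $h$ shows that the cost is at most $g$.

For the lower bound we may take $g>0$. After adding a constant to $h$, we may also take $h\ge\delta(1+n^2)$. Let $\phi(v)=Rv/(R+v)$ with $R>0$. Then $0<\phi'\le1$, and
$$\phi(v')-\phi(v)\ge\phi'(v)(v'-v)-\frac{(v'-v)^2}{R+v'} .$$
Since $n\le n'+b$, the last fraction is at most $C(1+|n'-n|)^2$. Its mean $\epsilon_R$ is therefore bounded uniformly in the state, the action and $R$. For each fixed state and action, $\epsilon_R\to0$ as $R\to\infty$. We have
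$$c+E[\phi(v')-\phi(v)]\ge(1-\phi'(v))\,c+\phi'(v)\,gt-\epsilon_R .$$

Fix $\varepsilon>0$. Note that $c\ge(n-b)t$ and that $t$ is bounded away from zero. Outside a finite set of states, which does not depend on $R$, we thus have $c\ge gt$ and $\varepsilon c\ge\epsilon_R$. Taking $R$ large handles the finite set. Hence, for all states and actions,
$$(1+\varepsilon)c+E[\phi(v')-\phi(v)]\ge(g-\varepsilon)t .$$
Sum over the steps of any policy, use $0\le\phi\le R$, and let $\varepsilon\to0$. ∎

We now define the operator whose fixed points will satisfy (10). Put
$$Ff(n,i)=\min_{0\le r\le n\wedge b}G_rf(n,i)\quad(n<n_0),\qquad Ff(n,i)=G_bf(n,i)\quad(n\ge n_0),$$
$$\mathcal Tf(x)=\min_\sigma E_x\Big[\int_0^\sigma(Q(t)-g)\,dt+Ff(X(\sigma))\Big]. \tag{11}$$
Here $\sigma$ ranges over stopping times that equal $0$ or a transition epoch, and that do not exceed the first time at which $Q\ge n_0$. Thus $\mathcal T$ waits optimally and then serves one batch.

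This stopping problem has finitely many continuation states and ends in finite mean time. Its value $w=\mathcal Tf$ is therefore the unique solution of
$$\min\{\mathcal Lw,\ Ff-w\}=0\quad(n<n_0),\qquad w=Ff\quad(n\ge n_0). \tag{12}$$
The operator $\mathcal T$ is monotone and commutes with adding constants. Hence $\|\mathcal Tf-\mathcal Tf'\|_\infty\le\|f-f'\|_\infty$.

Let $\boldsymbol\zeta$ solve $(\mathbf D\boldsymbol\zeta)_i=\lambda^*-\lambda_i$. Then $Q(t)+\zeta_{J(t)}-\lambda^*t$ is a martingale. Write
$$z=n+\zeta_i,\qquad d=b-\lambda^*s_b\in(0,b),\qquad\kappa=\frac{s_b}{2d}.$$

**Lemma 3.** *There are numbers $g,\beta$ and a function $\bar h$ such that $\mathcal T\bar h=\bar h$ and $\bar h-\kappa z^2-\beta z$ is bounded.*

*Proof:* We first evaluate a run of full batches, for arbitrary $g$. In every phase, a full batch changes $z$ by $-d$ on average. For $q=\kappa z^2+\beta z+\gamma_i$, the terms linear in $n$ cancel in $G_bq-q$, leaving
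$$G_bq-q=\chi_i-\beta d+(\mathbf P\boldsymbol\gamma-\boldsymbol\gamma)_i,\qquad\mathbf P=Ee^{\mathbf DT_b}.$$
Here $\chi_i$ does not depend on $n$, $\beta$ or $\boldsymbol\gamma$. Take $\beta=\overline{\boldsymbol\pi}\boldsymbol\chi/d$. Since $\mathbf P$ is irreducible, $\boldsymbol\gamma$ can be chosen so that $G_bq=q$.

Start from a state $x$ with $n\ge n_0$ and serve full batches. Let $Q_l$ be the queue length after $l$ of them, and let $M$ be the first $l$ with $Q_l<n_0$. The negative drift gives $EM<\infty$. The identity $G_bq=q$ and the lower bound on $q$ then give $E\sum_{l<M}Q_l<\infty$. The queue falls by at most $b$ per batch, so $Q_k^2\le C\sum_{k\le l<M}Q_l$ on $\{M>k\}$. Hence $E[Q_k^2;M>k]\to0$, and optional stopping yields
$$E_x[\text{cost}-g\cdot\text{duration of the run}]=q(x)-E_x\,q(\text{final state}). \tag{13}$$

Now consider the semi-Markov decision problem on the $mn_0$ states with $n<n_0$. An action is to idle or to serve $0\le r\le n\wedge b$ customers, followed if necessary by such a run. Its mean costs and durations are finite. We use the following standard fact [19]: if the optimal average cost of a finite semi-Markov problem has the same value $g$ in all states, then the equation
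$$\bar h(x)=\min_{\text{actions}}E[\text{cost}-g\cdot\text{duration}+\bar h(\text{next state})]$$
has a solution.

Let $g$ be the least average cost of any recurrent class of any stationary deterministic policy. Such a class contains a state $(0,j)$. Indeed, suppose it does not. Then no batch ever takes all waiting customers, because a service without arrivals has positive probability. So one customer always waits. Removing that customer and keeping all decisions gives a stationary policy of the finite problem with cost $g-1$, a contradiction.

The state $(0,j)$ is accessible from every state if the server serves $n\wedge b$ whenever $n\ge1$, since the phase can move to $j$ and stay there until the system empties. The optimal cost is therefore $g$ in every state.

Extend the resulting $\bar h$ to $n\ge n_0$ by $\bar h(x)=q(x)+E_x(\bar h-q)(\text{final state})$. Then $\bar h-q$ is bounded. By (13), equation (12) holds with $w=f=\bar h$. ∎

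Until Section 6, $g$ and $\beta$ are those of Lemma 3. Let $\mathcal F$ be the set of functions $f$ for which $f-\kappa z^2-\beta z$ is bounded. The operator $\mathcal T$ maps $\mathcal F$ into itself, and every member of $\mathcal F$ meets the growth conditions of Lemma 2.

## 4 Optimal batch size

### 4.1 Inequalities for the relative value function

We consider four properties of a function $f\in\mathcal F$, each required in all states.

- **(I1)** $\mathcal Lf\ge0$.
- **(I2)** $\Delta_1f(n,i)\ge\tau\lfloor n/b\rfloor-\theta^-(b-1)$.
- **(I3)** $\Delta_jf(n,i)\ge\theta j\,\big(n\wedge(b-j)\big)$ for $1\le j\le b$.
- **(I4)** $\mathcal Lf(n)$ is nondecreasing in $n$. This property is used only when $m=1$.

**Lemma 4.** *Let $\mathcal C$ consist of the members of $\mathcal F$ that have a given selection of these properties. If $\mathcal T$ maps $\mathcal C$ into itself, then it has a fixed point in $\mathcal C$.*

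*Proof:* We first find a function with all the properties. Let $p(z)=\kappa z^2+\beta z$ for $z\ge R$, and continue $p$ by its tangent line for $z<R$. Then $p$ is convex and $p'(z)=2\kappa(z\vee R)+\beta$. Put $f_0(n,i)=p(n+\zeta_i)$, so that $f_0\in\mathcal F$.

Convexity gives (I4) when $m=1$. It also gives $\mathcal Lf_0\ge n-g+\lambda^*p'(z)$, which is nonnegative for large $R$.

Since $p'$ is $2\kappa$-Lipschitz,
$$U_{B^{(j)}}f_0(n,i)\le\alpha jn+p(z)+\lambda^*\alpha j\,p'(z)+C,$$
with $C$ independent of $R$. Moreover, $2\kappa(1-\lambda^*\alpha)-\alpha=\tau/d$. Therefore
$$\Delta_jf_0(n,i)\ge j\big[(1-\lambda^*\alpha)p'(z)-\alpha n\big]-C\ge\frac{j\tau}{d}(z\vee R)-C .$$
As $d<b$, properties (I2) and (I3) hold for large $R$.

The set $\mathcal C$ is convex, and it is complete in the supremum distance. For $0<\varepsilon<1$, the contraction $f\mapsto(1-\varepsilon)\mathcal Tf+\varepsilon f_0$ thus has a fixed point $f_\varepsilon\in\mathcal C$. Comparison with $\bar h$ gives
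$$\|f_\varepsilon-\bar h\|_\infty\le(1-\varepsilon)\|f_\varepsilon-\bar h\|_\infty+\varepsilon\|f_0-\bar h\|_\infty .$$
So the functions $f_\varepsilon-\bar h$ are uniformly bounded, and a subsequence converges pointwise as $\varepsilon\to0$.

By dominated convergence, the limit lies in $\mathcal C$. It is also a fixed point of $\mathcal T$, because each value of $\mathcal Tf$ is a minimum of finitely many expectations. ∎

### 4.2 Full batches for long queues

**Lemma 5.** *Let $f\in\mathcal F$ satisfy (I1) and (I2), and put $w=\mathcal Tf$.*

*(a) In every state, $Ff=\min_{0\le r\le n\wedge b}G_rf$. If $|\theta|(b-1)\le\tau$, the minimum is attained at $r=n\wedge b$.*

*(b) The function $w$ satisfies (I1), and $\mathcal Lw\ge b$ for $n\ge n_0$.*

*(c) If $\sigma$ is optimal in (11) for the initial state $(n+j,i)$, then*
$$\Delta_jw(n,i)\ge E_{n,i}\big[j\sigma+\Delta_jw(X(\sigma))\big]. \tag{14}$$

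*(d) The function $w$ satisfies (I2).*

*Proof:* (a) For $r<n\wedge b$, equation (9) and (I2) give
$$G_rf-G_{r+1}f\ge\tau\Big(1+\Big\lfloor\frac{n-r-1}{b}\Big\rfloor\Big)-|\theta|(b-1).$$
By (2), this is nonnegative for $n\ge n_0$. If $|\theta|(b-1)\le\tau$, it is nonnegative for every $n$.

(b) For $n<n_0$, use (12). For $n\ge n_0$ we have $w=G_bf$, and (6) applies.

(c) Regard $\sigma$ as a function of the arrival path. Its optimality gives
$$w(n+j,i)=E_{n,i}\Big[\int_0^\sigma(Q(t)+j-g)\,dt+w(Q(\sigma)+j,J(\sigma))\Big].$$
By (b) and (5), $\mathcal LU_{B^{(j)}}w\ge0$. Hence (4) gives
$$U_{B^{(j)}}w(n,i)\le E_{n,i}\Big[\int_0^\sigma(Q(t)-g)\,dt+U_{B^{(j)}}w(X(\sigma))\Big].$$
Subtracting proves (14).

(d) Take $j=1$ in (14) and write $X(\sigma)=(k,l)$. Then $k\ge n$, and $w(k+1,l)=G_rf(k+1,l)$ for some $r\le(k+1)\wedge b$. It suffices to prove (I2) for $w$ at $(k,l)$. By (a), $w\le G_{r'}f$ wherever a batch of size $r'\le b$ is feasible.

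If $r\le k$, then $U_Bw(k,l)\le U_BG_rf(k,l)$. By (8) and (I2) for $f$,
$$\Delta_1w(k,l)\ge\tau+\tau\Big\lfloor\frac{k-r}{b}\Big\rfloor-\theta^-(b-1)\ge\tau\Big\lfloor\frac kb\Big\rfloor-\theta^-(b-1).$$

If $r=k+1$, then $k<b$ and $U_Bw(k,l)\le U_BG_kf(k,l)$. By (7), $\Delta_1w(k,l)\ge\theta k\ge-\theta^-(b-1)$. ∎

**Theorem 1.** *In the model of Section 2, there is an optimal stationary policy that starts a batch of size $b$ whenever $n\ge n_0$. The optimal cost does not depend on the initial state. It equals the optimal cost $g$ of the $mn_0$-state problem in the proof of Lemma 3.*

*Proof:* Lemmas 4 and 5 give a fixed point $h=\mathcal Th$ that satisfies (I1) and (I2). By Lemma 5(a), it satisfies (10). By (12), some action attains equality in each state, and a full batch does so for $n\ge n_0$.

The empty batch never attains equality. Indeed,
$$G_0h-h=K+E\int_0^V\mathcal Lh(X(t))\,dt>0, \tag{15}$$
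because $\mathcal Lh\ge b$ for $n\ge n_0$, and this level is reached before time $V$ with positive probability. Lemma 2 completes the proof. ∎

The level $n_0$ depends neither on the arrival process nor on $K$. The finite problem has no truncation error, however close $\rho$ is to one.

### 4.3 Largest possible batches at all queue lengths

Consider the following conditions.

- **(C1)** $|\theta|(b-1)\le\tau$.
- **(C2)** $\theta\le0$ and $\alpha\hat\lambda\le1$.
- **(C3)** $\theta\ge0$ and $\theta\big(r-E_i[A_r\wedge(b-1)]\big)\le\tau$ for all $0\le r<b$ and all $i$.

**Lemma 6.** *Assume (C2) or (C3), and let $f\in\mathcal F$ satisfy (I1)–(I3). Then $Ff=G_{n\wedge b}f$ in every state, $\mathcal Tf=G_bf$ for $n\ge b$, and $\mathcal Tf$ satisfies (I3).*

*Proof:* Under (C3), equation (9) and (I3) give, for $r<n\wedge b$,
$$G_rf-G_{r+1}f\ge\tau-\theta r+\theta E_i[A_r\wedge(b-1)]\ge0 .$$

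Under (C2), we enlarge the batch in a single move. Put $j=(n\wedge b)-r\geq1$. Then
$$\frac{G_rf-G_{n\wedge b}f}{j}\ge\tau+|\theta|\Big(r-E_i\big[(n-r-j+A_r)\wedge(b-j)\big]\Big).$$
If $n\ge b$, then $b-j=r$ and the right side is at least $\tau$. If $n<b$, then $n-r-j=0$. Since $E_iA_r\le\hat\lambda s_r$, the right side is then at least
$$\tau(1-|\theta|\hat\lambda)+|\theta|r(1-\alpha\hat\lambda).$$
This is nonnegative because $|\theta|\le\alpha$ when $\theta\le0$. Thus $Ff=G_{n\wedge b}f$ under either condition.

By (6), $\mathcal LFf\ge b$ for $n\ge b$. As $Q$ is nondecreasing, (4) shows that immediate stopping is optimal in these states.

Put $w=\mathcal Tf$ and write $X(\sigma)=(k,l)$ in (14). Then $w(k+j,l)=G_{r+j}f(k+j,l)$ with $r=k\wedge(b-j)$. Since $w\le G_rf$, equation (7) gives $\Delta_jw(k,l)\ge\theta jr$. Therefore
$$\Delta_jw(n,i)\ge j\,E_i\Big[\sigma+\theta\big((n+N(\sigma))\wedge(b-j)\big)\Big].$$
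For $\theta\ge0$ this implies (I3). For $\theta<0$ the right side is at least
$$\theta j\big(n\wedge(b-j)\big)+j\big(E_i\sigma-|\theta|E_iN(\sigma)\big).$$
The last term is nonnegative, since $E_iN(\sigma)\le\hat\lambda E_i\sigma$ and $|\theta|\hat\lambda\le1$. ∎

**Theorem 2.** *In the model of Section 2, assume (C1), (C2) or (C3). Then there is an optimal stationary policy that never idles when $n\ge b$, and that serves $n\wedge b$ customers whenever it serves. If $\alpha=0$, a phase-dependent rule is optimal.*

*Proof:* Under (C1) we have $n_0=b$, and Lemma 5(a) applies to the fixed point in Theorem 1. Under (C2) or (C3), Lemmas 4–6 give a fixed point satisfying (I1)–(I3). Lemma 6 shows that actions of the stated form attain equality in (10), and we conclude as in Theorem 1.

If $\alpha=0$, then (C1) holds and $Fh(n,i)=K+\eta\tau n+U_Vh(0,i)$ for $n\le b$. Property (I2) gives $h(n+1,i)-h(n,i)\ge\eta\tau$. So $Fh-h$ is nonincreasing on $0\le n\le b$. It is positive at $0$ by (15), and it vanishes at $b$. Take $a_i$ to be its first zero. ∎

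## 5 Optimal service threshold for compound Poisson arrivals

In this section $m=1$, and we omit the phase.

**Theorem 3.** *In the model of Section 2, let the arrivals be compound Poisson and suppose that*
$$(2\eta-1)\,\alpha\,E\big(b-1-A_{b-1}\big)^+\le\tau. \tag{16}$$
*Then, for every $K\ge0$, an $(a,b)$ rule is optimal among all policies. In particular, this holds with no further condition when $\eta\le1/2$.*

*Proof:* If $\theta\le0$, then (C2) holds because $\alpha\hat\lambda=\alpha\lambda^*<1$. If $\theta>0$, note that $r-E[A_r\wedge(b-1)]$ has increments at least $1-\lambda^*\alpha>0$. Its value at $r=b-1$ is the expectation in (16), so (C3) holds. In both cases $\mathcal T$ preserves (I1)–(I3). We show that it also preserves (I4).

Let $f$ satisfy (I1)–(I4), and put
$$\psi=U_Bf-f,\qquad y(n)=Ff(n+1)-Ff(n),\qquad\ell=\mathcal LFf .$$
By (4) and (I4), the function $\psi(n)=E\int_0^B\mathcal Lf(n+N(t))\,dt$ is nondecreasing.

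By Lemma 6, $Ff(n)=c_n+U_{T_n}f(0)$ for $n\le b$. Hence
$$y(n)=\eta s_1+2\eta\alpha n+E\psi(A_n),\qquad0\le n<b. \tag{17}$$
Since $A_n$ is stochastically nondecreasing in $n$, so is the right side of (17).

Beyond the capacity we have, for $k\ge0$,
$$y(b+k)=s_b+E\big[f(k+1+A_b)-f(k+A_b)\big]=s_b+\eta s_1+E(\Delta_1f+\psi)(k+A_b).$$
Apply (I3), the inequality $E\psi(k+A_b)\ge E\psi(A_{b-1})$, and the identity $2\eta\alpha=\theta+\alpha$. With (16), they give
$$y(b+k)-y(b-1)\ge\tau+\alpha-\theta E(b-1-k-A_b)^+\ge0 .$$
Thus $y(n')\ge y(n)$ whenever $n<b$ and $n'>n$. It follows that
$$\ell(n+1)-\ell(n)=1+\sum_{k\ge1}D_k\big(y(n+k)-y(n)\big)\ge1,\qquad n<b .$$
For $n\ge b$, equation (6) with (I1) and (I4) shows that $\ell$ is nondecreasing and at least $b$.

So $\ell$ is nondecreasing everywhere, and
$$a=\min\{n:\ell(n)\ge0\}\le b .$$
By (4), problem (11) amounts to minimizing $E\int_0^\sigma\ell(Q(t))\,dt$. The integrand is negative until $Q$ first reaches $[a,\infty)$ and nonnegative afterwards, so it is optimal to stop at that time. Consequently $\mathcal L\mathcal Tf=0$ below $a$, and $\mathcal L\mathcal Tf=\ell$ from $a$ onwards. That is, $\mathcal L\mathcal Tf=\ell^+$, which proves (I4).

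Lemma 4 now gives a fixed point $h$ with all four properties. Taking $f=h$ above, we obtain $\mathcal Lh=0$ for $n<a$ and $h=G_{n\wedge b}h$ for $n\ge a$. By (15), $a\ge1$. Lemma 2 shows that the $(a,b)$ rule is optimal. ∎

**Corollary 1.** *Fix $b$, $\eta$ and the service law (1). An $(a,b)$ rule is optimal for every $K\ge0$ and every compound Poisson input allowed in Section 2 if and only if*
$$(2\eta-1)\,\alpha\,(b-1)\le\tau .$$

*Proof:* The condition implies (16).

Suppose that it fails, so that $b\ge2$. Take $K=0$, start with an empty system, and let groups of exactly $b$ customers arrive at rate $\nu$. Every $(a,b)$ rule serves each group as one batch, and so costs at least $\nu c_b$.

Instead, serve the groups in order, each as a batch of $b-1$ followed by a batch of one. The groups form an $M/G/1$ queue whose mean wait is $O(\nu)$, by the Pollaczek–Khinchine formula. The cost is therefore $\nu(c_{b-1}+c_1+s_{b-1})+O(\nu^2)$. By (3),
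$$c_b-c_{b-1}-c_1-s_{b-1}=\theta(b-1)-\tau>0 .$$
So this policy is strictly better for small $\nu$. ∎

**Remark 1.** Under (16), the minimum over all policies is found by evaluating the $b$ rules $a=1,\dots,b$. Their costs are linear functionals of the joint queue and server content distribution studied in [2].

## 6 Failure of the threshold structure

### 6.1 Correlated arrivals

By Theorem 2, correlation alone does not destroy thresholds. By Theorem 3, neither does additive size dependence under (C1). The two together can.

**Theorem 4.** *Let $b=3$, $V\equiv300$, $B\equiv1$, $K=0$ and $0\le\eta\le1$, so that (C1) holds. There is a BMAP with bounded group sizes and $\rho<1$ for which no phase-dependent rule is optimal.*

*Proof:* The input consists of independent cycles. A cycle opens with a group of one or two customers, chosen by a fair coin. After a time $I_1$, a single customer arrives. After a further time $I_2$, a burst of $450$ arrives. The next cycle opens after a further time $I_3$.

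The three intervals are independent and Erlang of order $k$, with means $180$, $422$ and $\Gamma=10^6$. This is a BMAP with $3k$ phases and $\rho<1$. The phase does not record the coin.

Serve customers in order of arrival, and charge each cycle with the costs of its own customers. Let
$$W=303\sum_{l=1}^{450}\lfloor(l-1)/3\rfloor ,$$
which is the total wait of a burst served at once in full batches. The *excess* of a cycle is its cost minus $W$, minus $303\eta$ times its number of customers. It suffices to compare long-run mean excesses.

*A good policy.* If the opening group has size one, serve it and the single customer separately. If it has size two, serve these three customers together. Serve the burst in full batches. Start each batch as soon as its members are present and the preceding batch is complete.

If the cycle starts empty and $(I_1,I_2)=(180,422)$, the excess is at most $121$ in the first case and $360$ in the second. The waiting times are Lipschitz functions of $I_1$, $I_2$ and the work $Z$ left at the opening of the cycle. From one cycle to the next,
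$$Z'\le(Z+303\cdot152-I_3)^+ .$$
Kingman's inequality [20] bounds the stationary mean of a reflected random walk by the variance of its step divided by twice the absolute value of its negative drift. So the long-run mean of $Z$ tends to $0$ as $k\to\infty$. The mean excess is thus at most $240.5+o(1)$.

*A phase-dependent rule.* A batch that is not full empties the queue. Hence at most five customers of a cycle are in such batches, and each saves at most two units of service time. Also, the $l$th burst customer starts at least $303\lfloor(l-1)/3\rfloor$ after the first. The excess is therefore at least $Y-10$, where $Y$ is the total wait of the customers preceding the burst plus $450$ times the wait of the first burst customer.

Consider a cycle that starts empty, and fix its phase path. Let $x_n$ be the first service start and $Y_n$ the value of $Y$ when the opening group has size $n$. The threshold form implies $x_2\le x_1$. Suppose first that $(I_1,I_2)=(180,422)$.

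- We always have $Y_1\ge121$. Either the first customer waits at least $180$, or the single customer waits at least $301-180$.
- If $x_2\ge180$, then $Y_1+Y_2\ge180+360=540$.
- If $x_2<180$, the first batch ends no earlier than time $302$. The single customer then either waits for the burst, or is served alone and delays the burst by at least $1$. So $Y_2\ge422$ and $Y_1+Y_2\ge543$.

The same cases give $Y_1+Y_2\ge539$ whenever $I_1$ and $I_2$ are within $0.01$ of their means. For large $k$, a cycle that starts empty therefore has mean excess at least $255$.

Let $p$ be the long-run fraction of cycles that do not start empty. If $p\le0.02$, the mean excess is at least $255(1-p)-10p>249$.

If a cycle leaves work for its successor, its last customer waits at least $I_3-303$. Its excess is then at least $I_3-303\cdot150-10$. For large $k$ we have $P(I_3<\Gamma/2)\le0.01$. So if $p>0.02$, the mean excess is at least
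$$0.01\,(\Gamma/2-45450)-10>249 .$$
For large $k$, every phase-dependent rule is thus strictly worse than the first policy. ∎

### 6.2 Concave service times

One might expect economies of scale to suffice in place of (1). They do not, even for Poisson arrivals and deterministic service.

**Theorem 5.** *Let arrivals be Poisson with rate $1$, let $\eta=0$, and let $k\ge1$. There exist $b$, $K>0$ and deterministic service times $s_1,\dots,s_b$ with the following properties.*

*(a) The sequence $s_r$ is nondecreasing and concave, $s_r/r$ is decreasing, and $\rho=1/2$.*

*(b) There is an optimal stationary policy whose idling set consists of $k+1$ separate intervals.*

*(c) No other stationary policy having a stationary distribution with finite mean queue length is optimal. In particular, no $(a,b)$ rule is optimal.*

*Proof:* We choose the relative value function first and then fit the service times to it.

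*The relative value function.* Let $S$ be a large multiple of $4$, and put
$$b=2S,\qquad M=3S/4,\qquad M_0=M-2k,\qquad g=M-\tfrac12 .$$
Define $u(n)$ and $v_n$ for $n<b$ by the following table, in which $0\le j<k$.

| $n$ | $u(n)$ | $v_n$ | $u(n)+g-n-v_n$ |
|---|---|---|---|
| $n<M_0$ | $0$ | $2k$ | positive |
| $M_0+2j$ | $1/4$ | $2k-2j$ | $-1/4$ |
| $M_0+2j+1$ | $0$ | $2k-2j-7/4$ | $1/4$ |
| $M\le n<b$ | $n-g$ | $0$ | $0$ |

The sequence $v_n$ is nonnegative and nonincreasing.

For $n\ge b$, run the random walk with steps distributed as $N(S)-b$ from $n$ until it falls below $b$. Let $\nu$ be the number of steps and $n'$ the final position. Put $u(n)=bE\nu+Eu(n')$, so that
$$u(n)=b+Eu(n-b+N(S)),\qquad n\ge b. \tag{18}$$

Define
$$H(n)=\sum_{l<n}u(l),\qquad h(n)=H(n)-\sum_{l<n}(l-g),\qquad\Phi(t)=EH(N(t)).$$
Then $\mathcal Lh=u$ and $\Phi'(t)=Eu(N(t))$. By (4), $U_th(0)=\Phi(t)$.

Wald's identity gives $En'=n-SE\nu$. We also have $\nu\ge\lfloor n/b\rfloor$, and $u(l)-l+g\ge0$ for $l<b$. It follows that, for all $n$,
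$$0\le u(n)\le2n+b,\qquad h(n+1)-h(n)=u(n)-n+g\ge S\lfloor n/b\rfloor. \tag{19}$$
So $h$ meets the growth conditions of Lemma 2.

*The service times.* Uniformly for $7S/8\le t\le S$, the Poisson variable $N(t)$ lies in $[M,b-2]$ except with probability exponentially small in $S$. With (19), this gives, for large $S$,
$$\Phi'(t)=t-g+o(1)\ge S/8,\qquad\Phi''(t)=1+o(1)>0 .$$
Define $s_0,\dots,s_b$ and $K$ by
$$\Phi(s_n)=\Phi(S)-\sum_{l=n}^{b-1}v_l,\qquad K=h(b)-\Phi(S).$$
Since $\sum_lv_l\le2kS$, we have
$$S-16k\le s_n\le S=s_b,\qquad 0\le s_{n+1}-s_n\le16k/S .$$
The sequence $\Phi(s_n)$ is concave, and $\Phi^{-1}$ is increasing and concave on the relevant range. So $s_n$ is concave. As $s_0>0$, the ratio $s_n/n$ decreases. This proves (a). Also, $h(b)=k/4+M^2/2\sim9S^2/32$ and $\Phi(S)\sim S^2/32$, so $K>0$.

*The optimality equations.* For $n\le b$,
$$G_nh(n)-h(n)=K+\Phi(s_n)-h(n)=\sum_{l=n}^{b-1}\big(u(l)+g-l-v_l\big).$$
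By the table, this is zero where $u(n)>0$ and positive where $u(n)=0$. For $n\ge b$, equation (18) shows that $G_bh$ and $h$ have the same increments. Hence $G_bh=h$ there.

For $r<n\wedge b$, put $x=n-r-1$. By (4) and (19),
$$\begin{aligned}G_rh(n)-G_{r+1}h(n)&=s_r+E\big[h(x+1+N(s_r))-h(x+N(s_r))\big]-\int_{s_r}^{s_{r+1}}Eu(x+N(t))\,dt\\&\ge\frac S2+S\Big\lfloor\frac xb\Big\rfloor-\frac{16k}{S}(2x+4S)\\&\ge(S+x)\Big(\frac16-\frac{64k}{S}\Big),\end{aligned}$$
which is positive for large $S$.

Thus (10) holds, and exactly one action attains equality in each state. By Lemma 2, it is optimal to idle on
$$\{0,\dots,M_0-1\}\cup\{M_0+1\}\cup\{M_0+3\}\cup\dots\cup\{M-1\}$$
and to serve $n\wedge b$ customers elsewhere. This proves (b).

For (c), consider a stationary policy having a stationary distribution with finite mean. In stationarity, the one-step increment of $h$ is integrable, and truncating $h$ shows that its mean is zero. The cost is therefore $g$ plus the mean slack divided by the mean step duration. If the policy is optimal, it agrees with the policy in (b) on a closed set of states. The policy in (b) is irreducible, so the two coincide. ∎

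## 7 Numerical examples

Inoue [12] fitted deterministic service times with $\tau=1.8874$ ms and $\alpha=0.1438$ ms to ResNet-50 inference on a Tesla V100. Here $\tau/\alpha>13.12$.

If time in the queue is charged ($\eta=0$), Theorem 3 applies for every $b$, every $K$ and every compound Poisson input allowed in Section 2. If time in the system is charged ($\eta=1$), Corollary 1 gives the same conclusion exactly when $b\le14$.

Condition (16) covers larger capacities when the load is high enough. For Poisson arrivals, $A_{b-1}$ is Poisson with mean $\lambda^*s_{b-1}\ge\rho(b-1)$. The inequality $EY^+\le\frac12\big(EY+\sqrt{EY^2}\big)$ then gives
$$E(b-1-A_{b-1})^+\le\tfrac12\Big(\delta+\sqrt{\delta^2+\rho(b-1)}\Big),\qquad\delta=(1-\rho)(b-1). \tag{20}$$
The left side decreases with $\rho$. Table 1 lists loads $\rho_0$ at which the bound is below $\tau/\alpha$. For $\eta=1$, an $(a,b)$ rule is therefore optimal for all $\rho_0\le\rho<1$ and all $K\ge0$.

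**Table 1.** Sufficient loads for optimality of an $(a,b)$ rule with Poisson arrivals and $\eta=1$.

| $b$ | 16 | 32 | 64 | 128 |
|---|---|---|---|---|
| $\rho_0$ | 0.15 | 0.60 | 0.81 | 0.92 |
| bound (20) at $\rho_0$, rounded up | 12.80 | 12.77 | 12.96 | 12.50 |

## 8 Conclusion

For linear holding costs and the average-cost criterion, the Deb–Serfozo theorem extends to compound Poisson arrivals with a random setup and additive processing times. Beyond stability and finite second moments, it needs no condition when only waiting customers are charged. When time in the system is charged, it holds for all such inputs and all batch charges exactly when $\alpha(b-1)\le\tau$. Correlated arrivals and concave service times can each destroy the threshold structure, although with additive service the BMAP problem remains exactly finite.

For a fixed input, condition (16) is only shown to be sufficient. When it fails, Theorem 1 still reduces the problem to finitely many states, but we have not determined the form of the optimal policy below $n_0$.

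## References

1. M.F. Neuts. A general class of bulk queues with Poisson input. *Ann. Math. Statist.* 38 (1967) 759–770.
2. S. Pradhan, U.C. Gupta. Stationary queue and server content distribution of a batch-size-dependent service queue with batch Markovian arrival process: $BMAP/G_n^{(a,b)}/1$. arXiv:2001.03308 (2020).
3. D. Claeys, B. Steyaert, J. Walraevens, K. Laevens, H. Bruneel. Analysis of a versatile batch-service queueing model with correlation in the arrival process. *Perform. Eval.* 70 (2013) 300–316.
4. R.K. Deb, R.F. Serfozo. Optimal control of batch service queues. *Adv. Appl. Probab.* 5 (1973) 340–361.
5. R.K. Deb. Optimal control of bulk queues with compound Poisson arrivals and batch service. *Opsearch* 21 (1984) 227–245.
6. S. Aalto. Optimal control of batch service queues with compound Poisson arrivals and finite service capacity. *Math. Methods Oper. Res.* 48 (1998) 317–335.
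7. S. Aalto. Optimal control of batch service queues with finite service capacity and linear holding costs. *Math. Methods Oper. Res.* 51 (2000) 263–285.
8. H.J. Weiss. The computation of optimal control limits for a queue with batch services. *Management Sci.* 25 (1979) 320–328.
9. Y. Zeng, C.H. Xia. Optimal bulking threshold of batch service queues. *J. Appl. Probab.* 54 (2017).
10. D. Christou, J. Chen, N. Sharma, A. Akella, S. Chawla, S. Shakkottai. Online batching with lookahead: adversarial limits and stochastic gains. arXiv:2610.16013 (2026).
11. G. Dobson, U.S. Karmarkar, J.L. Rummel. Batching to minimize flow times on one machine. *Management Sci.* 33 (1987) 784–799.
12. Y. Inoue. Queueing analysis of GPU-based inference servers with dynamic batching: a closed-form characterization. *Perform. Eval.* 147 (2021); arXiv:1912.06322.
13. T. Takine. The gated-service M/GI/1 queue with single vacations and its application to batch-service queues. arXiv:2604.10891 (2026).
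14. Y. Xu, S. Zhou, Z. Niu. SMDP-based dynamic batching for improving responsiveness and energy efficiency of batch services. arXiv:2501.02181 (2025).
15. G. Koole. Monotonicity in Markov reward and decision chains: theory and applications. *Found. Trends Stoch. Syst.* 1 (2006) 1–76.
16. Y.S. Chow, H. Robbins, D. Siegmund. *Great Expectations: The Theory of Optimal Stopping.* Houghton Mifflin, 1971.
17. F.E. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Rational Mech. Anal.* 24 (1967) 82–90.
18. D.M. Lucantoni. New results on the single server queue with a batch Markovian arrival process. *Stochastic Models* 7 (1991) 1–46.
19. P.J. Schweitzer, A. Federgruen. The functional equations of undiscounted Markov renewal programming. *Math. Oper. Res.* 3 (1978) 308–321.
20. J.F.C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika* 49 (1962) 315–324.
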